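# Overlapping community detection below the spectral threshold via propagation from one community

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of $K$ overlapping communities of size about $m=n/K$ in a mixed membership network with known edge probabilities $p>q$ of the same order. Existing polynomial-time guarantees need $\mathrm{SNR}=m(p-q)^2/q$ to be at least of order $K$, although order $\log K$ is statistically sufficient. We show that overlaps can remove this gap. Suppose that $K\to\infty$, that $m=\Omega(\log^3 n)$, that non-zero memberships are bounded below, and that each community overlaps a bounded number of others. Given the member list of a single community, a polynomial-time thresholding iteration estimates the co-memberships throughout an explicit closure of that community. If every community has a constant fraction of pure nodes, and overlaps of constant relative size connect all communities, then all of them are recovered exactly when $\mathrm{SNR}\ge C\log n$. A small known excess in the degrees of one community can replace the member list. When $\mathrm{SNR}\asymp\log K$, the closure rule is sharp for low-degree polynomial estimators, including its constant, and we also find the sharp information-theoretic threshold. On a ring of communities with $s\geq 2$ memberships per node, $q\to0$ and $p/q\to1$, the ratio of the two thresholds is $1+O(1/s)$.

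## 1 Introduction

Large networks often contain many communities, and a node may belong to several of them. The stochastic block model (SBM) of Holland et al. (1983) describes disjoint communities. Mixed membership models extend it by giving each node a vector of weights (Airoldi et al., 2008; Zhang et al., 2020). Overlap is usually regarded as an additional difficulty, and a method is considered successful if it does as well with overlaps as the best methods do without them.

With many disjoint communities, that benchmark is far from the statistical limit. Consider $K$ communities of size $m$, with edge probabilities $p$ within and $q$ between communities, where $p/q$ is bounded, and write
$$\mathrm{SNR}=m(p-q)^2/q .$$
Exhaustive search finds the communities approximately when $\mathrm{SNR}\gtrsim\log K$, and exactly when $\mathrm{SNR}\gtrsim \log n$ (Banks et al., 2016; Chen and Xu, 2016). Spectral methods need $\mathrm{SNR}\gtrsim K$, the order of the Kesten–Stigum threshold. This is conjectured to be a barrier for all efficient algorithms when $K\ll\sqrt n$ (Decelle et al., 2011; Chin et al., 2025). The polynomial-time guarantees that we know for the mixed membership version of the model also need $\mathrm{SNR}\gtrsim K$. They include tensor and sum-of-squares methods (Anandkumar et al., 2014; Hopkins and Steurer, 2017) and methods based on the geometry of the eigenvectors (X. Mao et al., 2021; Ke and Wang, 2022).

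Arroyo and Levina (2020) proposed to estimate sparse overlapping memberships by alternating multiplication by the adjacency matrix with thresholding, following the sparse PCA algorithm of Ma (2013). They showed that in the SBM the true memberships are a fixed point of their iteration when $p-q\gtrsim\sqrt{\log n/m}$. This condition has no factor of $K$, so the fixed point exists far below the spectral threshold. They left open when it can be reached, and they suggested that regularization can improve on the eigenvectors. For disjoint communities, the conjectured barrier leaves little room for such an improvement.

Here we show that the situation changes when communities overlap. Inside a known community, its overlaps with other communities are large enough to be found by a spectral method. Multiplying the adjacency matrix by such an overlap and thresholding reveals the neighboring community, and the process can be repeated. We analyze this process for sparse memberships in which every community overlaps boundedly many others. One known community, which we call the seed, lowers the required SNR from order $K$ to order $\log K$ throughout the part of the network that the process reaches (Theorem 1). With pure nodes and connected overlaps we obtain exact recovery at order $\log n$ (Corollary 1). When $\mathrm{SNR}\asymp\log K$, low-degree polynomials recover essentially nothing beyond the point where the process stops (Theorem 2). In particular, neither the seed nor the overlaps suffice alone for these estimators. We also find the threshold for estimators with unlimited computation (Theorem 3).

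The mechanism is related to spatial coupling in coding theory (Kudekar et al., 2011), which Barbier et al. (2018) used as a proof device for low-rank estimation. It is also related to label propagation in geometric block models (Gaudio et al., 2024). In those settings the position of every variable is known, whereas here the positions are what must be estimated. Growing a solution from a seed also appears in clique percolation (Palla et al., 2005) and graph matching (Yartseva and Grossglauser, 2013). Kanade et al. (2016) showed that revealed labels help below the Kesten–Stigum threshold, using labels from all communities. Among models with hidden positions, Ding et al. (2019) found sharp statistical thresholds for ring lattices of small bandwidth. C. Mao et al. (2023, 2024) established a gap between the statistical and low-degree thresholds for planted dense cycles without a seed.

## 2 Sparse overlaps and the closure of a community

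Let $\nu$ be a probability distribution on a set $\mathcal Z$ of non-negative vectors $z=(z(1),\dots,z(K))$ with entries summing to one. The rows $z_1,\dots,z_n$ of the membership matrix $Z$ are drawn independently from $\nu$. Given $Z$, the adjacency matrix $A$ is symmetric with zero diagonal, and its upper triangular entries are independent Bernoulli variables with means
$$P_{ij}=q+(p-q)G_{ij},\qquad G=ZZ^\top . \tag{1}$$
Equivalently, $P=ZBZ^\top$ with $B=(p-q)I+q\mathbf 1\mathbf 1^\top$. This is the homogeneous-degree model of Arroyo and Levina (2020), with the connectivity matrix used in their simulations.

Community $k$ is the set $\mathcal C_k=\{i:z_i(k)>0\}$, and a node is pure if its vector is a coordinate vector $e_k$. Communities $k$ and $l$ *overlap* if $z(k)z(l)>0$ for some $z\in\mathcal Z$. We write $m=n/K$ and $L=\log K$. All parameters may depend on $n$, except for the constants $\Delta\ge2$ and $a_2\geq a_1>0$ in the following assumptions.

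- **(A1)** Every non-zero entry of every $z\in\mathcal Z$ is at least $1/\Delta$.
- **(A2)** Every community satisfies $\nu\{z(k)>0\}\le\Delta/K$ and overlaps at most $\Delta$ communities, itself included.
- **(A3)** $K\to\infty$, $m=\Omega(\log^3n)$, and $q<p\le\min(\Delta q,\,1-1/\Delta)$.
- **(A4)** $a_1L\le \mathrm{SNR}\le a_2L$.

The weights may be continuous, and pure nodes are not assumed. The overlap pattern is otherwise arbitrary, and our algorithm does not know it. With high probability $\|G\|_F^2\asymp nm$, which sets the scale of the estimation errors below. Under (A4), the signal $(p-q)G$ has spectral norm $O(\sqrt{mqL})$. This is smaller than the noise level $\sqrt{nq}$ by a factor of order at least $\sqrt{K/L}$.

Let $d(x)$ be the Kullback–Leibler divergence of $\mathrm{Bern}(q+(p-q)x)$ from $\mathrm{Bern}(q)$. For measurable $R\subset\mathcal Z$, define
$$W(z,R)=\frac nL\int_R d(z^\top z')\,\nu(dz') .$$
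This is the information about a node with vector $z$ carried by its connections to nodes with vectors in $R$, in units of $\log K$.

The seed is the set $\mathcal C_1$, given without any weights, and it corresponds to $R_0=\{z\in\mathcal Z:z(1)>0\}$. If there is no seed, we put $R_0=\emptyset$. The *closure at level $\beta>0$* is
$$\mathrm{cl}(\beta)=\bigcup_{j\ge0}R_j,\qquad R_{j+1}=R_j\cup\{z\in\mathcal Z:W(z,R_j)>\beta\}. \tag{2}$$
By monotone convergence, $W(z,\mathrm{cl}(\beta))\le\beta$ for every $z$ outside the closure. We will show that $\beta=1$ is the critical level.

## 3 Community detection via propagated thresholding

Our algorithm follows the multiplication, thresholding and identifiability template of Arroyo and Levina (2020). It differs from their algorithms in that it works on $O(m)$ nodes at a time and builds the solution gradually. It maintains a list of *groups*, each intended to contain nodes with nearly equal membership vectors.

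The tuning constants are $\varepsilon,\xi,\gamma\in(0,1)$, with $1/\xi$ an integer. They determine
$$b=\lfloor\gamma m\rfloor,\qquad h=\lceil 8\Delta/\gamma\rceil,\qquad t=\Delta h,\qquad r=\lceil 8\Delta a_2t\gamma/\varepsilon\rceil .$$
Let $M_{ij}=(A_{ij}-q)/(p-q)$ for $i\ne j$, and $M_{ii}=0$. Let $\ell(a,y)$ be the log-likelihood ratio of $\mathrm{Bern}(q+(p-q)y)$ to $\mathrm{Bern}(q)$ at $a\in\{0,1\}$. A *test vector* is an entrywise maximum $y=\max_g y_g\mathbf 1_g$ over at most $t$ groups $g$ of the current list, with each $y_g\in\{\xi,2\xi,\dots,1\}$.

> **Algorithm 1: Propagated thresholding**
>
> **Input:** $A$, the seed, $p$, $q$, $K$, and the constants above.
>
> Start from an empty list. Repeat the following pass until it adds no group, stopping early if the list reaches $hK$ groups. Call Split on the seed, and then, for every test vector $y$:
>
> 1. Multiplication: $T_i(y)=\sum_{j\ne i}\ell(A_{ij},y_j)$ for $i\in[n]$.
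> 2. Thresholding: $X(y)=\{i:T_i(y)\ge(1+\varepsilon/2)L\}$.
> 3. Identification: call Split on $X(y)$.
>
> **Split$(X)$:**
>
> 1. Form $X'$ by removing from $X$ every group that shares more than $m/h^2$ nodes with $X$.
> 2. Let $H$ be the Frobenius projection of $M_{X'X'}$ onto $\{H\succeq0: H_{ii}\le1\}$. Let $x_i$, $i\in X'$, be the rows of the square root of the best rank-$\Delta r$ approximation of $H$.
> 3. If some $x_i$ has at least $b$ of these rows within distance $3\xi$, add $b$ of the corresponding nodes to the list as one new group.
>
> **Output:** Let $\bar M(g,g')$ be the average of $M$ over $g\times g'$. Call $g$ and $g'$ linked if $\bar M(g,g')\ge1/(2\Delta^2)$. Set $\hat G_{ij}=\bar M(g,g')$ for any linked pair with $i\in g$ and $j\in g'$, and $\hat G_{ij}=0$ if there is none. For each $g$ with $\bar M(g,g)\ge1-1/(2\Delta)$, return the union of the groups linked to $g$ as an estimated community.

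The running time is polynomial in $n$, with an exponent that depends on the constants. The propagation may take order $K$ successive steps, all using the same data, and the main task of the analysis is to prevent errors from accumulating. The next theorem shows that the algorithm reaches the whole closure at any level above one. All proofs are in the Appendix.

**Theorem 1.** *Assume (A1)–(A4), fix $\varepsilon,\eta\in(0,1)$, and let $\mathcal N=\{i:z_i\in\mathrm{cl}(1+\varepsilon)\}$. There are $\xi$ and $\gamma$, depending only on $\Delta,a_1,a_2,\varepsilon,\eta$, such that with probability $1-n^{-\omega(1)}$ the output of Algorithm 1 satisfies the following.*

*(a) $\displaystyle\|\hat G-G\|_F^2\le\sum_{(i,j)\notin\mathcal N\times\mathcal N}G_{ij}^2+\eta nm$.*

*(b) For every community $k$ with at least $\eta m$ pure nodes in $\mathcal N$, some estimated community $\hat{\mathcal C}$ satisfies $|\hat{\mathcal C}\setminus\mathcal C_k|+|(\mathcal C_k\cap\mathcal N)\setminus\hat{\mathcal C}|\le\eta m$.*

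### 3.1 Exact recovery in networks with connected overlaps

When substantial overlaps connect all the communities, the closure is all of $\mathcal Z$ once $\mathrm{SNR}/L$ exceeds a constant. One more multiplication then corrects the remaining errors.

**Corollary 1.** *Assume (A1)–(A3) and $\nu\{e_k\}\ge1/(\Delta K)$ for every $k$. Suppose that the graph on $[K]$ joining $k$ and $l$ when $\nu\{z(k)z(l)>0\}\ge1/(\Delta K)$ is connected. There is $C=C(\Delta)$ such that, given $A,p,q,K,\Delta$ and the seed, the following can be done in polynomial time with probability $1-o(1)$.*

*(a) If $\mathrm{SNR}\ge C\log K$, recover every community with at most $\eta m$ errors, for any fixed $\eta>0$.*

*(b) If $\mathrm{SNR}\ge C\log n$, recover $\mathcal C_1,\dots,\mathcal C_K$ exactly, up to their order.*

Up to the constant, the condition in (b) is implied by the fixed point condition of Arroyo and Levina (2020). If $K$ is a power of $n$, it improves on the spectral requirement by a polynomial factor.

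### 3.2 Obtaining the seed from the network

No side information is needed if one community is slightly more popular than the rest. We express this with degree parameters, as in Zhang et al. (2020).

**Corollary 2.** *Suppose that the edge probabilities are $\theta_i\theta_jP_{ij}$, where $\theta_i=1+\tau$ on $\mathcal C_1$ and $\theta_i=1$ elsewhere. Assume that $\tau$ is known, that $(1+\tau)^2p\le1$, that $\mathrm{SNR}\le K\log n$, and that $C\sqrt{\log n/(nq)}\le\tau\le1$ for a large enough $C=C(\Delta)$. Then, under their respective assumptions, the conclusions of Theorem 1 and Corollary 1 for the seed $\mathcal C_1$ can be attained in polynomial time, with probability $1-o(1)$, without being given the seed.*

Since $nq\ge K\cdot\mathrm{SNR}/\Delta^2$, an excess $\tau$ of order $K^{-1/2}$ is enough in the setting of Corollary 1(b).

## 4 Computational and statistical limits

We first ask whether an efficient method can go beyond the closure. We use the low-degree framework of Schramm and Wein (2022), in which the failure of polynomials of degree much larger than $\log n$ is taken as evidence of computational hardness. The following result gives the estimator the entire closure for free.

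**Theorem 2.** *Assume (A1)–(A4), fix $\varepsilon,\eta\in(0,1)$, and suppose that $F=\mathrm{cl}(1-\varepsilon)$ has $\nu(F)\le1-\eta$. Reveal the nodes with $z_i\in F$, their membership vectors, and their rows of $A$. Let $f$ be a polynomial of degree at most $D$ in the remaining entries of $A$, with coefficients that are arbitrary functions of the revealed data. There is $c=c(\Delta,a_1,a_2,\varepsilon,\eta)>0$ such that, for large $n$ and $D\le\min(K,m)^c$,*
$$\mathbb E(f-G_{12})^2\ \ge\ \mathbb E\big[G_{12}^2\,\mathbf 1\{(z_1,z_2)\notin F\times F\}\big]-K^{-1-c}.$$

The first term on the right has order $1/K$. Outside the closure, these estimators therefore do asymptotically no better than the zero estimator. Summing over pairs gives the error in Theorem 1(a), with level $1-\varepsilon$ in place of $1+\varepsilon$.

Without a seed, $F$ is empty. For disjoint communities, $F$ is the seed itself. The gain in Section 3 thus comes from the combination of the seed and the overlaps.

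With unlimited computation, the threshold is determined by
$$I(U)=\int_U\Big(W(z,\mathcal Z\setminus U)+\tfrac12W(z,U)\Big)\nu(dz),\qquad U\subset\mathcal Z .$$
The quantity $nL\,I(U)$ is the total information in the pairs of nodes with at least one vector in $U$.

**Theorem 3.** *Assume (A1)–(A4) and fix $\varepsilon,\eta\in(0,1)$.*

*(a) If $I(U)\ge(1+\varepsilon)\nu(U)$ for all measurable $U$, then $\mathbb E\|\mathbb E[G\mid A]-G\|_F^2=o(nm)$. No seed is needed.*

*(b) If some $U$ with $\nu(U)\ge\eta$ has $I(U)\le(1-\varepsilon)\nu(U)$, then every estimator, even given the seed, has $\mathbb E\|\hat G-G\|_F^2=\Omega(nm)$.*

The two thresholds have a common interpretation. Each node needs $\log K$ units of information, and each pair of nodes supplies $d(G_{ij})$ units. The condition in Theorem 3 is the analogue of Hakimi's (1965) condition for orienting the pairs so that every node receives enough. The closure rule asks in addition that the orientation be acyclic and start from the seed.

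## 5 Evaluation on a ring of communities

Fix $s\ge1$, and let $\nu$ be uniform on the $K$ vectors $(e_k+\dots+e_{k+s-1})/s$, with indices modulo $K$. Each node then belongs to $s$ consecutive communities. Put $w_j=m\,d(j/s^2)/L$ and $w=w_1+\dots+w_{s-1}$.

The seed is an arc of $s$ vectors. A vector next to an arc $R$ of at least this length has $W(z,R)\geq w$, and every vector outside the seed has $W(z,R_0)\le w$. Hence $\mathrm{cl}(\beta)$ is everything if $w>\beta$, and is the seed otherwise. Also $W(z,\mathcal Z)=2w+w_s$, so $I(U)\ge(w+w_s/2)\nu(U)$, with equality for $U=\mathcal Z$.

The seeded computational threshold is therefore $w=1$, and the statistical threshold is $w+w_s/2=1$. If $q\to0$ and $p/q\to1$, then $w_j\sim j^2\,\mathrm{SNR}/(2s^4L)$, which gives the following critical values of $\mathrm{SNR}/\log K$.

| Memberships per node | Statistical (Theorem 3) | Computational, one seed (Theorems 1 and 2) | Ratio |
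|---|---|---|---|
| $1$ | $4$ | unbounded | unbounded |
| $2$ | $10.7$ | $32$ | $3$ |
| $3$ | $17.1$ | $32.4$ | $1.9$ |
| $10$ | $59.7$ | $70.2$ | $1.18$ |
| $s\ge2$ | $\dfrac{12s^3}{2s^2+1}$ | $\dfrac{12s^3}{(s-1)(2s-1)}$ | $1+O(1/s)$ |

Overlap makes this problem statistically harder, as expected. However, a second membership per node already brings the computational threshold within a factor of three of the statistical one.

## 6 Discussion

For sparse overlapping memberships, thresholding can recover communities at signal levels far below the spectral threshold. A closure rule describes how far it can go from one community, and the rule is sharp for low-degree estimators.

Several limitations remain. Theorem 2 is evidence of hardness and does not cover all polynomial-time algorithms. Algorithm 1 was designed to attain the sharp constant, and its running time is a large polynomial. We have not proved convergence of the original iterations of Arroyo and Levina (2020). We also assume known $p$ and $q$ and essentially homogeneous degrees. Finally, if a community meets a growing number of others, identifying the overlaps inside it has an information cost of its own. The correct closure rule for that case is an open problem.

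## A Appendix

Constants $C,c>0$ depend only on $\Delta,a_1,a_2,\varepsilon,\eta$, and never on $\xi$ or $\gamma$. Terms written with $O$, $\Omega$ or $o$ may also depend on $\xi$ and $\gamma$, and are uniform in everything else. An event is *likely* if it has probability $1-n^{-\omega(1)}$. Throughout, $n$ is large.

**Noise.** Put $E_{ij}=(p-q)(A_{ij}-P_{ij})/q$ for $i\ne j$, and $E_{ii}=0$. Given $Z$, these variables are centered, bounded by $\Delta$, and have variance at most $CL/m$. Thus, for any fixed array with $|c_{ij}|\le\kappa$,
$$\log\mathbb E\Big[\exp\sum_{i,j}c_{ij}E_{ij}\,\Big|\,Z\Big]\le C_\kappa\frac Lm\sum_{i,j}c_{ij}^2, \tag{3}$$
where $C_\kappa$ is non-decreasing in $\kappa$.

Let $\varphi(x,y)$ be the mean of $\ell(\cdot,y)$ under $\mathrm{Bern}(q+(p-q)x)$. Then $\varphi(x,x)=d(x)$ and $\varphi(x,0)=0$. Differentiating and using (A3)–(A4) shows that $\varphi$ and $d$ are $CL/m$-Lipschitz. Direct calculation gives
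$$\ell(A_{ij},y)=\varphi(G_{ij},y)+\psi(y)E_{ij},\qquad \mathbb E[e^{\ell(A_{ij},y)}\mid Z]=1+\chi G_{ij}y, \tag{4}$$
where $0\le\psi(y)\le Cy$ and $\chi=(p-q)^2/(q(1-q))\le\Delta a_2L/m$.

**Boxes.** Partition $\mathcal Z$ into measurable *boxes* of diameter at most $\xi$, each consisting of vectors with a common support. By (A2), this can be done with at most $J=J(\xi,\Delta)$ boxes per community. We say that a node is in a subset of $\mathcal Z$ if its vector is.

Call $Z$ *regular* if every box $\mathcal D$ contains $n\nu(\mathcal D)\pm m^{3/4}$ nodes. This is likely by Bernstein's inequality. If $Z$ is regular, then $|\mathcal C_k|\le2\Delta m$, and each $z\in\mathcal Z$ has positive inner product with the vectors of at most $2\Delta^2m$ nodes. By (A1), positive inner products are at least $\Delta^{-2}$.

### Two lemmas for Algorithm 1

Let $\delta=L^{-1/2}$. A set of nodes is *local* if all but $\delta m$ of them lie in a union of at most $r$ communities. A vector $y\in\{0,\xi,\dots,1\}^n$ is *admissible* if its support has at most $t\gamma m$ nodes and is covered by $t$ local sets. Write $\bar T_i(y)=\sum_{j\ne i}\varphi(G_{ij},y_j)$.

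**Lemma 1.** *It is likely that the following statements hold simultaneously.*

*(a) For every admissible $y$ and every $k$, all but $o(m)$ nodes $i\in\mathcal C_k$ satisfy $|T_i(y)-\bar T_i(y)|\le\varepsilon L/8$.*

*(b) For every admissible $y$, the set $X(y)$ is local.*

*(c) If $X$ is a union of two local sets, then $\max_{\sigma,\sigma'\in[-1,1]^X}\sigma^\top(M-G)_{XX}\,\sigma'=o(m^2)$.*

*Proof.* Condition on a regular $Z$. Write an admissible $y$ as $u+v$, where $u$ is supported in a union $N$ of at most $tr$ communities and $v$ is supported on at most $t\delta m$ nodes outside $N$. Then $T_i(y)=T_i(u)+T_i(v)$, and $|\bar T_i(v)|=o(L)$.

There are $e^{O(m)}$ choices of $(N,u)$, because $L\le m$. There are $e^{O(\delta mL)}$ choices of $v$. Put $n_1=\lceil\delta m/4\rceil$.

*Claim 1. For every $v$, fewer than $n_1$ nodes have $|T_i(v)-\bar T_i(v)|>\varepsilon L/16$.*

Otherwise, by (4), there are $n_1$ nodes $i$ and signs $\sigma_i$ with $\sum_{i,j}\sigma_i\psi(v_j)E_{ij}>\varepsilon Ln_1/16$. Fix $v$, the nodes and the signs. For any constant $\kappa>0$, inequality (3) bounds the probability of this event by
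$$\exp\{-\kappa\varepsilon Ln_1/16+O_\kappa(\delta Ln_1)\}.$$
The number of choices is $e^{O(Ln_1)}$, with an implied constant free of $\kappa$. Since $\delta\to0$, a large $\kappa$ makes the claim likely.

*Claim 2. For every $(N,u)$ and $k$, only $O(m/L)$ nodes of $\mathcal C_k$ have $|T_i(u)-\bar T_i(u)|>\varepsilon L/16$.*

For $n_2$ fixed nodes and signs, the same argument with a small constant $\kappa$ gives the bound
$$\exp\{-\kappa\varepsilon Ln_2/16+O(\kappa^2Ln_2)\}=e^{-\Omega(Ln_2)}.$$
The nodes now lie in one community, so there are only $e^{O(m)}$ choices in total. Taking $n_2$ to be a large multiple of $m/L$ makes the claim likely. Claims 1 and 2 give (a).

For (b), call $k$ *heavy* if $\sum_ju_jz_j(k)>\varepsilon m/(8\Delta a_2)$. Since $\sum_ju_j\le t\gamma m$, at most $r$ communities are heavy. Let $i$ belong to no heavy community. Then $\sum_jG_{ij}u_j\le\varepsilon m/(8\Delta a_2)$, so (4) gives $\mathbb E e^{T_i(u)}\le K^{\varepsilon/8}$. Jensen's inequality gives $\bar T_i(u)\le\varepsilon L/8$.

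If such a node lies in $X(y)$ and is not an exception in Claim 1, then $T_i(u)\ge(1+\varepsilon/4)L$. By Claim 2, this holds for only $O(m/L)=o(\delta m)$ such nodes inside $N$. For those outside $N$, the events are independent, each with probability at most $K^{-1-\varepsilon/8}$. The probability that $n_1$ of them occur is at most
$$(emK^{-\varepsilon/8}/n_1)^{n_1}=e^{-\Omega(m\sqrt L)},$$
which permits a union bound over $(N,u)$. Hence $X(y)$ has at most $2n_1+o(\delta m)\le\delta m$ nodes outside the heavy communities.

For (c), it suffices to consider sign vectors, and there are $e^{O(\delta mL)}$ choices of $(X,\sigma,\sigma')$. Apply (3) with $c_{ij}=\sqrt\delta\,\sigma_i\sigma'_j$ and take a union bound. It is likely that $\sigma^\top E_{XX}\sigma'=O(\sqrt\delta\,mL)$ for all choices. Off the diagonal, $M-G=(m/\mathrm{SNR})E$, and the diagonal contributes $O(m)$. ∎

The next proof uses Grothendieck's inequality in the manner of Guédon and Vershynin (2016). It also uses the inequality $\|S^{1/2}-S'^{1/2}\|_F^2\le\|S-S'\|_*$ for positive semidefinite matrices, where $\|\cdot\|_*$ is the nuclear norm (Powers and Størmer, 1970).

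**Lemma 2.** *Suppose that $Z$ is regular, that the event of Lemma 1 holds, and that Split is called on a local set. Then all but $o(m)$ nodes of $X'$ can be designated accurate, so that any two accurate nodes satisfy $\big|\|x_i-x_j\|-\|z_i-z_j\|\big|\le2\xi$.*

*Proof.* Restrict all matrices to $X'$. Since $G$ is feasible for the projection,
$$\|H-G\|_F^2\le\langle M-G,H-G\rangle.$$
Both $H$ and $G$ are Gram matrices of vectors in the unit ball. Grothendieck's inequality and Lemma 1(c) therefore bound the right side by $o(m^2)$.

Let $Z^\circ$ be $Z$ with zeros in place of the at most $\delta m$ rows outside the $r$ communities. Then $G^\circ=Z^\circ Z^{\circ\top}$ has rank at most $\Delta r$ by (A2), and $\|G-G^\circ\|_F=o(m)$. The best rank-$\Delta r$ approximation $H^\circ$ of $H$ satisfies $\|H^\circ-G^\circ\|_F\le2\|H-G^\circ\|_F=o(m)$. Consequently
$$\|(H^\circ)^{1/2}-(G^\circ)^{1/2}\|_F^2\le\sqrt{2\Delta r}\,\|H^\circ-G^\circ\|_F=o(m).$$
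The rows of $(G^\circ)^{1/2}$ have the same pairwise distances as those of $Z^\circ$. Call a node accurate if its row of $Z$ was kept and its rows in the two square roots differ by at most $\xi$. ∎

The same proof applies if the projection is computed only to Frobenius error one.

### Proof of Theorem 1

Take $\xi$ small in terms of $\Delta,a_1,a_2,\varepsilon,\eta$, with $17\xi<1/(2\Delta^2)$. Then take $\gamma\le\xi/J$. Let $R_j$ be the sets in (2) at level $1+\varepsilon$.

Within each box, apply the Dvoretzky–Kiefer–Wolfowitz inequality to the variable $\min\{j:z\in R_j\}$. It is likely that every set $\mathcal D\cap R_j$ contains $n\nu(\mathcal D\cap R_j)+o(m)$ nodes, uniformly in $\mathcal D$ and $j$. Assume this, the regularity of $Z$, and the event of Lemma 1. The rest of the argument is deterministic.

*Step 1: the groups are homogeneous and few.* The seed is local. If all current groups are local, every test vector is admissible, so every $X(y)$ is local by Lemma 1(b). By induction, all groups and all inputs to Split are local.

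The *core* of a group consists of the members that were accurate when it was created. It omits $o(m)$ members. Vectors in a core are within $8\xi<1/\Delta$ of each other, so they have the same support. We say that a group *lies in* the communities of this support. A node is *covered* if it belongs to the core of a group in the final list.

By the first step of Split, two groups share at most $m/h^2$ nodes. If $h$ groups lay in one community, their cores would contain at least $h\gamma m/2-m/2>2\Delta m$ distinct nodes of it, which is impossible. So fewer than $h$ groups lie in each community, and the algorithm ends with a pass that adds no group.

*Step 2: each input $X$ to Split in the last pass has at most $2\gamma m$ uncovered nodes in any box.* A group removed from $X$ shares more than $m/h^2$ nodes with it. Its core therefore meets one of the $r$ communities that nearly contain $X$. Hence at most $rh$ groups are removed, and all but $o(m)$ removed nodes are covered.

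If $X'$ had $b$ accurate nodes in one box, their rows $x_i$ would be within $3\xi$ of each other, and a group would be added. So $X$ has at most $b+o(m)$ uncovered nodes in the box.

*Step 3: suppose that $z\in\mathcal Z$ satisfies*
$$\sum_{j\text{ covered}}d(z^\top z_j)\ge(1+3\varepsilon/4)L. \tag{5}$$
*Then its box contains at most $3\gamma m$ uncovered nodes.*

At most $t$ groups lie in the communities of $z$. For each, choose a grid value $y_g$ within $\xi$ of $z^\top z_j$ for one core member $j$, and form the test vector $y$. Apart from $o(m)$ nodes, the support of $y$ is the set of covered nodes with $z^\top z_j>0$, and on it $|y_j-z^\top z_j|\le9\xi$.

By the Lipschitz property of $\varphi$, every node $i$ in the box of $z$ has
$$\bar T_i(y)\ge(1+3\varepsilon/4-C\xi-o(1))L\ge(1+5\varepsilon/8)L .$$
By Lemma 1(a), all but $o(m)$ of these nodes lie in $X(y)$. Step 2 gives the assertion.

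*Step 4: for every $j$ and every box $\mathcal D$, the set $\mathcal D\cap R_j$ contains at most $3\gamma m$ uncovered nodes.* For $j=0$, apply Step 2 to the seed. Assume the statement for $j$, and let $z\in R_{j+1}\setminus R_j$. At most $\Delta J$ boxes have positive inner product with $z$, and $d(z^\top\cdot)$ varies by at most $C\xi L/m$ on each. Therefore
$$\sum_{i\text{ covered}}d(z^\top z_i)\ge\big(W(z,R_j)-C\xi-CJ\gamma-o(1)\big)L,$$
and (5) holds. Step 3 handles the boxes that meet $R_{j+1}\setminus R_j$, and the induction hypothesis handles the others. It follows that every community has at most $3J\gamma m\le3\xi m$ uncovered nodes of $\mathcal N$.

*Step 5: the output.* By Lemma 1(c), $|\bar M(g,g')-G_{ij}|\le17\xi$ for all core members $i\in g$ and $j\in g'$. Thus two groups are linked exactly when they lie in a common community, and there are at most $Kh^2$ linked pairs.

Entries of linked pairs that involve a non-core member contribute $o(Km^2)=o(nm)$ to $\|\hat G-G\|_F^2$. The other entries of linked pairs contribute at most $C\xi^2nm$. For every remaining entry, $\hat G_{ij}=0$, and either $G_{ij}=0$ or one of $i,j$ is uncovered. By Step 4, such entries in $\mathcal N\times\mathcal N$ contribute at most $C\xi nm$. This proves (a).

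A vector that is not pure has $\|z\|^2\le1-1/\Delta$. Hence $\bar M(g,g)\ge1-1/(2\Delta)$ exactly when the core of $g$ consists of pure nodes of some community $k$. The returned set is then the union of all groups lying in community $k$. It contains $o(m)$ nodes outside $\mathcal C_k$ and misses at most $3\xi m$ nodes of $\mathcal C_k\cap\mathcal N$. If community $k$ has $\eta m>3\xi m$ pure nodes in $\mathcal N$, one of them is covered, so such a group exists. This proves (b). ∎

### Proof of Corollary 1

Replace each upper triangular entry of $A$, independently and with a suitable probability, by a fresh $\mathrm{Bern}(q)$ variable. The result follows model (1) with a smaller $p$, which we choose so that $\mathrm{SNR}=4\Delta^6L$.

In this model $d(x)\ge(p-q)^2x^2/(2\Delta q)$. Suppose that $R$ contains all vectors of community $k$, and that $l$ is joined to $k$. Then every $z$ with $z(l)>0$ satisfies
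$$W(z,R)\ge\frac{n}{L\Delta K}\,d(\Delta^{-2})\ge2 .$$
By connectivity, $\mathrm{cl}(3/2)=\mathcal Z$. It is likely that every community has at least $m/(2\Delta)$ pure nodes. Part (a) follows from Theorem 1(b), after decreasing $\eta$ if necessary.

For (b) we use the leave-one-out device of Gao et al. (2017). For each $i$, run the above procedure without node $i$, with $\eta=1/(10\Delta)$. It is likely that all $n$ runs succeed. By Step 5, each run returns exactly one set per community. Distinct communities differ in at least $m/\Delta$ nodes, so the labels of different runs can be matched by Hamming distance.

In run $i$, choose a group that generated the estimate of community $k$. Given $Z$, this group is independent of row $i$ of the original matrix $A$. Average the original entries $M_{ij}$ over the group. The conditional mean of this average is $z_i(k)+o(1)$.

By Bernstein's inequality, the average deviates from its mean by more than $1/(4\Delta)$ with probability at most $2e^{-c\gamma\,\mathrm{SNR}}$, where SNR now has its original value. Since $\gamma$ depends only on $\Delta$, this is at most $n^{-3}$ for a large $C(\Delta)$. Thresholding the averages at $1/(2\Delta)$ then decides all $nK$ memberships correctly with probability $1-o(1)$. ∎

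### Proof of Corollary 2

Given a regular $Z$, the expected degree of node $i$ is
$$\theta_i\{nq+O(\tau mq+m(p-q)+q)\},$$
with an implied constant depending only on $\Delta$. Moreover, $m(p-q)=\sqrt{nq\,\mathrm{SNR}/K}\le\sqrt{nq\log n}$. By Bernstein's inequality, with probability $1-o(1)$ the nodes of degree above $(1+\tau/2)nq$ are exactly those of $\mathcal C_1$.

On this event all $\theta_i$ are known. Keeping each edge independently with probability $1/(\theta_i\theta_j)$ gives a graph from model (1), to which the seeded results apply. ∎

### Proof of Theorem 2

We first prove a bound for independent membership vectors with arbitrary laws. Inequality (6) below is the cumulant bound of Schramm and Wein (2022), and we include a short derivation.

**Lemma 3.** *Let $A$ follow (1), with independent vectors $z_j$ in the simplex that have means $\pi_j$. Put*
$$\mu=\max\Big\{1,\ \max_k\sum_j\pi_j(k)^2\Big\},\qquad \lambda=\frac{(p-q)^2}{q(1-p)} .$$
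*If $\lambda\mu(D+1)^4\le1/4$, then every function $x=x(z_1)\in[0,1]$ and every polynomial $f(A)$ of degree at most $D$ satisfy $\mathbb E(f-x)^2\ge\mathbb Ex^2-2(\mathbb Ex)^2$.*

*Proof.* For each pair $e$, draw an independent symbol equal to $1$, $0$ or $*$ with probabilities $q$, $1-p$ and $p-q$. Let $A_e$ equal the symbol, with $*$ replaced by a $\mathrm{Bern}(G_e)$ variable. Let $U_e$ equal $1/q$, $-1/(1-p)$ or $0$ in the three cases. The $U_e$ are centered and independent, have variance at most $1/(q(1-p))$, and satisfy $\mathbb E[U_eA_e\mid Z]=1$.

For a set $\alpha$ of pairs, let $\kappa_\alpha$ be the joint cumulant of $x$ and $(G_e)_{e\in\alpha}$. Define
$$u=\sum_{|\alpha|\le D}(p-q)^{|\alpha|}\kappa_\alpha\prod_{e\in\alpha}U_e .$$
For $|\alpha'|\le D$, the moment–cumulant recursion gives
$$\mathbb E\Big[u\prod_{e\in\alpha'}A_e\Big]=\sum_{\alpha\subset\alpha'}(p-q)^{|\alpha|}\kappa_\alpha\,\mathbb E\prod_{e\in\alpha'\setminus\alpha}P_e=\mathbb E\Big[x\prod_{e\in\alpha'}A_e\Big].$$
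Thus $\mathbb E[xf]=\mathbb E[uf]$, and
$$\mathbb E(f-x)^2\ge\mathbb Ex^2-\mathbb Eu^2\ge\mathbb Ex^2-\sum_{|\alpha|\le D}\lambda^{|\alpha|}\kappa_\alpha^2 . \tag{6}$$

We have $\kappa_\emptyset=\mathbb Ex$. By independence, any other $\kappa_\alpha$ vanishes unless $\alpha$ is a connected graph containing node 1. Fix a connected graph with $j$ edges on the vertices $\{0,\dots,v\}$, so that $v\le j$. Consider its injective labelings by nodes, with vertex $0$ labeled $1$.

The cumulant is a sum over partitions $\rho$ of its $j+1$ arguments. Each term is a product of moments with a coefficient of absolute value $(|\rho|-1)!$, and these values sum to at most $(j+1)^j$. For fixed $\rho$, write the product of moments as one expectation, in which each block uses its own independent copy of the membership vectors. All factors lie in $[0,1]$. Dropping the edges outside a fixed spanning tree rooted at $0$ can therefore only increase the expectation.

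We claim that the result, as a function of the labeling, has $\ell_2$ norm at most $\mu^{v/2}\,\mathbb Ex$. Allow repeated labels, giving every tree vertex its own independent variables. This only adds non-negative terms to the squared norm.

For a tree vertex $a$ with $v_a$ descendants, let $F_a(\zeta;\cdot)$ be the expected product of the edge factors below $a$, given that the copies at $a$ equal $\zeta$. It is a function of the labels of the descendants. We show by induction from the leaves that $\|F_a(\zeta;\cdot)\|_2\le\mu^{v_a/2}$ for every $\zeta$.

The function $F_a$ is a product, over the children $a'$ of $a$, of functions of disjoint sets of labels. Each factor has the form
$$\sum_kz(k)\,\mathbb E\big[z_i(k)F_{a'}(\zeta_i;\cdot)\big],$$
where $i$ is the label of $a'$, and $z$ and $z_i$ are the components of $\zeta$ and $\zeta_i$ used by the edge $aa'$. By Minkowski's inequality, the norm of this factor is at most
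$$\sum_kz(k)\Big(\sum_i\pi_i(k)^2\mu^{v_{a'}}\Big)^{1/2}\le\mu^{(v_{a'}+1)/2}.$$
This completes the induction. One more application of Minkowski's inequality, at the root, proves the claim.

There are at most $(j+1)^{2j}$ such graphs with $j$ edges. The sum in (6) is therefore at most
$$(\mathbb Ex)^2\sum_{j=0}^D\big(\lambda\mu(D+1)^4\big)^j\le2(\mathbb Ex)^2.\qquad∎$$

We now prove the theorem. Let $\mathcal R$ record the revealed nodes and their vectors. Count the nodes in the sets $\mathcal D\cap F$, with $\xi$ small. It is likely that each community has at most $2\Delta m$ revealed nodes, and that
$$\sum_{j\text{ revealed}}d(z^\top z_j)\le(1-3\varepsilon/4)L\qquad\text{for all }z\in\mathcal Z\setminus F .$$
Condition on such an $\mathcal R$. The hidden vectors are independent with law $\nu(\cdot\mid F^c)$. They remain independent given the revealed rows of $A$. Let $\pi_i$ denote their posterior means.

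The entries of $A$ between a hidden node with vector $z$ and the revealed nodes have a law $\mathbb P_z$. Let $\Lambda_z$ be its likelihood ratio to the product $\mathrm{Bern}(q)$ law. Then $\pi_i(k)=V_k/V$, where
$$V_k=\int_{F^c}z(k)\Lambda_z\,\nu(dz),\qquad V=\int_{F^c}\Lambda_z\,\nu(dz).$$
By (3) with a small multiplier and (4),
$$\mathbb P_z(\Lambda_z>K^{1-\varepsilon/2})\le K^{-c}\qquad\text{for all }z\in\mathcal Z\setminus F. \tag{7}$$

Fix the true vector $z_0\notin F$. We have $\mathbb E_{z_0}[V_k/\Lambda_{z_0}]\le\Delta/K$. Markov's inequality and (7) give $V_k\le\Delta K^{-\varepsilon/4}$, except with probability $K^{-\varepsilon/4}+K^{-c}$.

To bound $V$ from below, call two vectors *adjacent* if a community of one overlaps a community of the other. The vectors adjacent to a given one have mass at most $\Delta^3/K$. The likelihood ratios of non-adjacent vectors depend on disjoint entries.

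Let $V'\le V$ be the integral of $\Lambda_z\mathbf 1\{\Lambda_z\le K^{1-\varepsilon/2}\}$ over the vectors $z\notin F$ that are not adjacent to $z_0$. Under $\mathbb P_{z_0}$, all entries used by $V'$ are $\mathrm{Bern}(q)$. So (7) gives $\mathbb E_{z_0}V'\ge\eta/2$. Only adjacent pairs contribute to the variance of $V'$, which is thus at most $\Delta^3K^{-\varepsilon/2}$. By Chebyshev's inequality, $V\ge\eta/4$ except with probability $CK^{-\varepsilon/2}$.

It follows that $\mathbb E_{z_0}\pi_i(k)\le CK^{-c}$, uniformly in $z_0\notin F$. Therefore, for some constant $c_1>0$,
$$\mathbb E[\pi_i(k)^2\mid\mathcal R]=\mathbb E[z_i(k)\pi_i(k)\mid\mathcal R]\le\frac{\Delta}{\eta K}\,CK^{-c}\le K^{-1-c_1}. \tag{8}$$
The $\pi_i$ are independent given $\mathcal R$. By a Chernoff bound, except with probability $n^{-4}$,
$$\max_k\sum_i\pi_i(k)^2\le2mK^{-c_1}+5\log n .$$

Suppose that node 1 is hidden, and condition also on $z_2$. This increases $\mu$ by at most one. Since $\lambda\le CL/m$ and $m=\Omega(\log^3n)$,
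$$\lambda\mu=O\big(LK^{-c_1}+\log^2n/m\big)\le\min(K,m)^{-c_2}$$
for some constant $c_2>0$. Lemma 3 then applies to the graph on the hidden nodes, with $x=z_1^\top z_2$ and $D\le\min(K,m)^{c_2/5}$.

The term subtracted in Lemma 3 is $2(\pi_1^\top z_2)^2\le2\sum_kz_2(k)\pi_1(k)^2$. Given $\mathcal R$, the vectors $\pi_1$ and $z_2$ are independent, so its mean is at most $2K^{-1-c_1}$ by (8). If only node 2 is hidden, exchange the roles of the two nodes. The discarded events cost $O(n^{-4})$, because $G_{12}\le1$. ∎

### Proof of Theorem 3

We write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. All quantities below are polynomially bounded in $n$, so irregular membership matrices contribute $o(1)$ to their expectations.

*Part (a).* Fix a small $\xi$. Let $Z'$ be a draw from the posterior law of $Z$ given $A$, conditionally independent of $Z$. Then $(Z',A)$ has the same law as $(Z,A)$. Define $G'$ and $E'$ from $Z'$.

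Replace each row of $Z'$ by a fixed representative of its box to obtain $\bar Z$, and let $\bar G=\bar Z\bar Z^\top$. The matrices $\bar G$ and $G'$ have the same zeros and differ entrywise by at most $2\xi$. Let $\mathcal B$ be the set of nodes $i$ for which fewer than $\xi m$ nodes $j$ have $G_{ij}\bar G_{ij}>0$. We bound $\mathcal I=\mathsf I(A;\bar Z\mid Z)$ from both sides.

For the upper bound, call $(k,l)$ *matched* if community $k$ of $Z$ and community $l$ of $\bar Z$ share at least $\xi m/\Delta^2$ nodes. Each $k$ has $O(1)$ matches. By the pigeonhole principle, every $i\notin\mathcal B$ belongs to both communities of some matched pair.

Given $Z$, we can therefore describe $\bar Z$ by listing the matched pairs, the set $\mathcal B$, one of at most $JK$ boxes for each node of $\mathcal B$, and one of $O(1)$ boxes for every other node. Since $KL\le n$,
$$\mathcal I\le\mathsf H(\bar Z\mid Z)\le L\,\mathbb E|\mathcal B|+O(n). \tag{9}$$

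For the lower bound, the Donsker–Varadhan inequality states that any bounded function $\Phi(A,Z,\bar Z)$ satisfies
$$\mathbb E\Phi\le\mathcal I+\mathbb E\log\mathbb E^*e^\Phi, \tag{10}$$
where $\mathbb E^*$ redraws $A$ from its law given $Z$, holding $Z$ and $\bar Z$ fixed. Take $\Phi=\sum\ell(A_{ij},\bar G_{ij})$, summed over the pairs $i<j$ that meet $\mathcal B$. By (4) and the definition of $\mathcal B$,
$$\log\mathbb E^*e^\Phi\le\chi\xi mn\le C\xi nL.$$

On the other hand, $\Phi=\sum\varphi(G'_{ij},\bar G_{ij})+\sum\psi(\bar G_{ij})E'_{ij}$ over the same pairs. Apply (3) given $Z'$, with multiplier $L^{-1/2}$, and take a maximum over the $2^n$ possible sets $\mathcal B$. This bounds the expected absolute value of the second sum by $O(n\sqrt L)$. The first sum is at least $\sum d(\bar G_{ij})-C\xi nL$.

To compare $\sum d(\bar G_{ij})$ with $I$, let $f_{\mathcal D}$ be the fraction of the nodes in box $\mathcal D$ under $Z'$ that belong to $\mathcal B$, with $f_{\mathcal D}=0$ for an empty box. Let $U$ be a random union of boxes that includes each $\mathcal D$ independently with probability $f_{\mathcal D}$.

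Between two distinct boxes, the number of pairs meeting $\mathcal B$ equals the expected number meeting $U$. Within one box it is at least that number. By the regularity of $Z'$ and the hypothesis on $I$,
$$\sum d(\bar G_{ij})\ge nL\,\mathbb E_UI(U)-C\xi nL-o(nL)\ge(1+\varepsilon)L|\mathcal B|-C\xi nL-o(nL).$$
Hence $\mathcal I\ge(1+\varepsilon)L\,\mathbb E|\mathcal B|-C\xi nL-o(nL)$. Comparing with (9) gives $\mathbb E|\mathcal B|\le C\xi n$, and then $\mathcal I\le C\xi nL$.

Now apply (10) to $\Phi=\sqrt\xi\,\langle\bar G,E\rangle$. With (3), this gives $\mathbb E\langle\bar G,E\rangle\le C\sqrt\xi\,nL$. We also have $\mathbb E\langle\bar G,E'\rangle=0$, and $E-E'=(\mathrm{SNR}/m)(G'-G)$ off the diagonal. Therefore
$$\mathbb E\|\mathbb E[G\mid A]-G\|_F^2=\mathbb E\langle G',G'-G\rangle\le\mathbb E\langle\bar G,G'-G\rangle+C\xi nm\le C\sqrt\xi\,nm .$$
Since $\xi$ is arbitrary, (a) follows.

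*Part (b).* Remove the seed vectors from $U$. This does not increase $I(U)$, and it changes $\nu(U)$ by $O(1/K)$. Let $\mathcal R$ record the nodes outside $U$ and their vectors, which determines the seed. Let $\mathcal S=(\mathcal C_1,\dots,\mathcal C_K)$.

Given $\mathcal R$, the supports of the hidden nodes are independent, and each possible support has probability at most $\Delta/(K\nu(U))$. Thus $\mathsf H(\mathcal S\mid\mathcal R)\ge n\nu(U)(L-O(1))$.

Comparison with the law in which all pairs meeting a hidden node are $\mathrm{Bern}(q)$ gives $\mathsf I(\mathcal S;A\mid\mathcal R)\le nL\,I(U)$. So, for any estimator $\hat G$,
$$\mathsf H(\mathcal S\mid\hat G)\ge\mathsf H(\mathcal S\mid A,\mathcal R)\ge(\varepsilon\eta-o(1))nL. \tag{11}$$

Suppose that $\mathbb E\|\hat G-G\|_F^2\le\zeta^2nm$ for some $\zeta\in(0,1)$. For each community with at least $\zeta m$ nodes, choose a member $i_k$ whose row of $\hat G-G$ has the smallest squared norm, and call that squared norm $\rho_k$. Each node belongs to at most $\Delta$ communities, so $\mathbb E\sum_k\rho_k\le\Delta\zeta n$. The set $X_k=\{j:\hat G_{i_kj}\ge1/(2\Delta^2)\}$ satisfies
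$$|X_k|\le2\Delta^2m+4\Delta^4\rho_k,\qquad|\mathcal C_k\setminus X_k|\le4\Delta^4\rho_k .$$

Given $\hat G$, describe $\mathcal S$ as follows. First give the nodes $i_k$ and the subsets $\mathcal C_k\cap X_k$, at expected cost $O(n)$. Then give the remaining memberships, including those of the small communities. Their number $x$ has mean at most $C\zeta n$, and they cost at most
$$\log(nK+1)+\log\binom{nK}{x}\le xL+O(n).$$
Hence $\mathsf H(\mathcal S\mid\hat G)\le C\zeta nL+O(n)$. By (11), $\zeta$ is bounded below by a positive constant. ∎
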